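# Asymptotically Optimal Predicate Erosion for Second-Order Stochastic Systems with Bounded Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicate erosion enforces a signal temporal logic (STL) chance constraint by tightening every predicate by the radius of a probabilistic reachable tube. We determine how small feedback can make this radius when the input is bounded. We consider second-order systems in any dimension $d$ that can apply every corrective acceleration of norm at most $U$, can apply no more along some axis, and carry isotropic Brownian noise of intensities $\alpha$ in position and $\beta$ in velocity. Let

$$\rho(z)=\max_{t\ge0}\Big\{z\sqrt{\alpha^2t+\beta^2t^3/3}-Ut^2/2\Big\},$$

with maximizer $\tau(z)$, and let $\zeta^2=2\log\frac{T}{\delta\tau(\zeta)}$. For risk $\delta\le1/2$ and horizon $T\ge\tau(\zeta)$, the thinnest position tube over all causal controllers has radius $(1+o(1))\rho(\zeta)$ as $\zeta^2/d\to\infty$, uniformly in the other parameters. A static nonlinear feedback attains this value. For $\alpha=\beta=\sigma$, the optimal erosion scales as $\sigma^{4/3}\log^{2/3}(1/\sigma)$ for small noise and as $\log^2T$ for long horizons, with explicit constants. On the double integrator, linear feedback that avoids saturation needs at least $1.45$ and $6.92$ times as much erosion in these two limits. We also show that the analogous formula fails at third order.

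**Index Terms.** Motion planning, signal temporal logic, probabilistic reachable tube, input constraints, fundamental limits.

## I. Introduction

A robot that executes a plan under noise needs clearance from obstacles and slack inside its goals. For tasks written in STL [2], Ma, Liu, Chou and Chen [1] obtain these margins by *predicate erosion*. A tracking controller keeps the state in a probabilistic reachable tube (PRT), and the plan must satisfy a formula whose predicates have been shrunk by that tube. The tube radius therefore decides which tasks can be planned.

The tubes in [1] and in the related works [3]–[5] come from contraction theory. For a fixed strongly contracting closed loop with noise level $\sigma$, their radius is of order $\sigma\sqrt{\log(T/\delta)}$. This order is tight for a given closed loop, so [1] identifies controller design as the remaining source of improvement and proposes two linear time-varying trackers, TVLQR and TVCCM. However, the planning problem of [1] also confines the input to a bounded set, and this set does not enter the tube bound. It is left open how thin a tube the actuators permit.

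Input limits under unbounded noise have been handled by budgeting the risk of saturation [6], by saturating the feedback signal [7], and by ellipsoidal or semialgebraic reachable sets for saturated loops [8], [9]. These methods give sufficient margins for particular classes of controllers. The classical explicit stationary densities of nonlinear loops [10] also concern a given controller. Optimizing an escape probability over controllers leads, for small noise, to a differential game [11], [12], which characterizes the exponent implicitly. We know of no earlier explicit solution for the problem studied here.

Our starting point is a simple obstruction. In time $t$, a noise fluctuation of $z$ standard deviations moves the position by $z\sqrt{\alpha^2t+\beta^2t^3/3}$, and the input can undo at most $Ut^2/2$ of that. This calculation lets the controller know the direction of the fluctuation in advance, and it ignores what happens to the velocity afterwards. We show that, to leading order, a causal controller does just as well. The contributions are as follows.

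- We determine the **optimal erosion radius with its sharp constant** for second-order systems, in any dimension and for any ratio of position noise to velocity noise (Theorems 1–3). The bounds are nonasymptotic. Under the conditions in the abstract, they match as $\zeta^2/d\to\infty$.
- We construct a **bounded static feedback** that attains this radius. It gives an erosion guarantee for STL formulas over position predicates that includes the input constraint (Corollary 2).
- We prove a **constant-factor loss for unsaturated linear feedback** on the double integrator, whatever the time-varying gain (Theorem 4). We also show that the same obstruction is no longer sharp for the triple integrator (Proposition 2).

The construction uses three classical ideas. The first is to test whether a set defined by open-loop inequalities can be maintained by feedback, as in the programmed constructions of Krasovskii and Subbotin [13]. The second is to obtain feedback by inf-convolution of a nonsmooth Lyapunov function [14]. The third is the supermartingale exit bound [15]. The main new step is an inequality between any two simultaneously critical ways of leaving the tube (Lemma 2).

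Section II formulates the problem. Section III proves the lower bound, and Section IV constructs the controller. Section V derives the optimal erosion. Section VI makes comparisons with linear feedback, with third-order systems, and with a benchmark from [1].

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\mathcal B_r$ for the closed centered ball of radius $r$, and $\ominus$ for the Pontryagin difference. The map $\mathrm{sat}_\lambda$ is the Euclidean projection onto $\mathcal B_\lambda$. A vector $x\in\mathbb R^{2d}$ has position and velocity parts $x_p,x_v\in\mathbb R^d$. The standard Gaussian density and upper tail are $\phi$ and $Q$.

## II. Problem Formulation

### A. Dynamic Model

Consider the system

$$\mathrm dX_t=\begin{bmatrix}V_t\\ f_t(X_t,u_t)\end{bmatrix}\mathrm dt+g_t(X_t)\,\mathrm dW_t,\qquad u_t\in\mathcal U,\tag{1}$$

where $X_t=(P_t,V_t)\in\mathbb R^{2d}$ and $g_t$ is Lipschitz in the state, uniformly in time. A *causal policy* is any progressively measurable $\mathcal U$-valued input for which (1) has a solution. It may use memory and randomization.

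A *plan* $(x_t^*,u_t^*)$ is a noise-free solution with $x_0^*=X_0$. The fluctuation $e_t=(p_t,v_t)=X_t-x_t^*$ has drift $(v_t,a_t)$, where

$$a_t=f_t(X_t,u_t)-f_t(x_t^*,u_t^*)$$

is the corrective acceleration. Fix $U>0$, $\alpha>0$ and $\beta\ge0$, and let $\Gamma=\mathrm{diag}(\alpha^2I_d,\beta^2I_d)$. The upper bound uses two assumptions.

**Assumption 1.** $g_t(x)g_t(x)^{\mathsf T}\preceq\Gamma$ for all $t$ and $x$.

**Assumption 2.** For all $t$ and $x$, every corrective acceleration $a\in\mathcal B_U$ is produced by an input in $\mathcal U$ that depends measurably on $(t,x,a)$.

With $\alpha=\beta=\sigma$, Assumption 1 is the noise assumption of [1]. The lower bound uses the following one.

**Assumption 3.** $g_t(x)g_t(x)^{\mathsf T}=\Gamma$. Moreover, there are a unit vector $\ell$ and a deterministic integrable function $\bar a_t$ such that $|\ell\cdot f_t(x,u)-\bar a_t|\le U$ for all $t$, $x$ and $u\in\mathcal U$.

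For the double integrator $f_t(x,u)=u$, Assumption 2 says that $u_t^*\in\mathcal U\ominus\mathcal B_U$. All three assumptions hold with the same $U$ if, for example, $gg^{\mathsf T}=\Gamma$, the set $\mathcal U$ is $\mathcal B_U$ or $[-U,U]^d$, and the plan has constant velocity.

### B. Predicate Erosion

Let $\varphi$ be a negation-free STL formula of horizon at most $T$ whose predicates have the form $P\in\mathcal C^i$. Let $\varphi_r$ be the formula obtained by replacing each $\mathcal C^i$ with $\mathcal C^i\ominus\mathcal B_r$. The structural induction in the proof of [1, Theorem 1], applied to the position signal, gives

$$\boldsymbol x^*\models\varphi_r\ \text{ and }\ \sup_{t\le T}|p_t|\le r\quad\Longrightarrow\quad\boldsymbol X\models\varphi.\tag{2}$$

**Problem 1 (Optimal erosion).** Given a plan, a horizon $T$ and a risk $\delta$, determine

$$r^\star=\inf\Big\{r:\ \text{some causal policy has }\mathbb P\Big(\sup_{t\le T}|p_t|\le r\Big)\ge1-\delta\Big\}.$$

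## III. A Lower Bound for Every Controller

### A. The Braking Radius

**Definition 1.** Let $s(t)=\sqrt{\alpha^2t+\beta^2t^3/3}$. For $z>0$, the *braking radius* is

$$\rho(z)=\max_{t\ge0}\{zs(t)-Ut^2/2\},$$

and the *braking time* $\tau(z)$ is the maximizer.

**Lemma 1.**

1. The maximizer $\tau=\tau(z)$ is the unique solution of $zs'(\tau)=U\tau$. It increases continuously from $0$ to $\infty$ with $z$.
2. The function $s'/s$ is decreasing.
3. We have $\frac16U\tau^2\le\rho(z)\le\frac32U\tau^2$. Also $\rho(z)\le\rho(\lambda z)\le\lambda^4\rho(z)$ for $\lambda\ge1$.

*Proof.* With $\nu=\beta^2t^2/\alpha^2$,

$$\frac{\mathrm d\log(s'(t)/t)}{\mathrm d\log t}=\frac{\nu^2+5\nu}{\nu^2+4\nu+3}-\frac32\le-\frac14 .$$

So $s'(t)/t$ decreases strictly from $\infty$ to $0$, which proves part 1.

For $\Sigma=s^2$ we have $\Sigma'^2-\Sigma\Sigma''=\alpha^4+\beta^4t^4/3>0$, which proves part 2.

Finally, $ts'/s\in[\frac12,\frac32]$, so $\frac23U\tau^2\le zs(\tau)\le2U\tau^2$. This gives the bounds on $\rho$. Since $\rho'(z)=s(\tau)$, it also gives $0<z\rho'/\rho\le4$. ∎

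We call $(\alpha,\beta)$ *normalized* if $s'(1)=1$. In that case, Lemma 1 with $z=U=1$ yields

$$r_0:=\max_{t\ge0}\{s(t)-t^2/2\}=s(1)-\tfrac12\in[\tfrac16,\tfrac32],\qquad\alpha^2+\beta^2=2r_0+1\le4.\tag{3}$$

For general parameters and $\tau=\tau(z)$, the function $t\mapsto zs(\tau t)/(U\tau^2)$ has the same form as $s$. Its coefficients are normalized, and

$$\hat\alpha=\frac{z\alpha}{U\tau^{3/2}},\qquad\hat\beta=\frac{z\beta}{U\tau^{1/2}},\qquad r_0=\frac{\rho(z)}{U\tau^2}.\tag{4}$$

### B. Bound on the Survival Probability

**Theorem 1 (Lower bound).** Under Assumption 3, for every plan, every causal policy and every $z>0$,

$$\mathbb P\big(|\ell\cdot p_t|\le\rho(z),\ \forall t\le T\big)\le(1-2Q(z))^{\lfloor T/\tau(z)\rfloor}.$$

*Proof.* Let $\tau=\tau(z)$. Integrating (1) over $[t_0,t_0+\tau]$ gives

$$\ell\cdot p_{t_0+\tau}=Y+\int_{t_0}^{t_0+\tau}(t_0+\tau-t)\big(\ell\cdot f_t(X_t,u_t)-\bar a_t\big)\,\mathrm dt+N,$$

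where $Y$ is known at time $t_0$ and

$$N=\int_{t_0}^{t_0+\tau}\big[\ell^{\mathsf T},\ (t_0+\tau-t)\ell^{\mathsf T}\big]g_t(X_t)\,\mathrm dW_t.$$

This stochastic integral has deterministic quadratic variation. Hence $N$ is centered Gaussian with variance $s(\tau)^2$ and is independent of the past. The control term is at most $U\tau^2/2$ in absolute value. Therefore $|\ell\cdot p_{t_0+\tau}|\le\rho(z)$ implies $|Y+N|\le zs(\tau)$.

Among intervals of a given length, the centered one has the largest Gaussian measure. So the last event has conditional probability at most $1-2Q(z)$. Apply this successively at $t_0=0,\tau,2\tau,\dots$ ∎

**Remark 1.** For the double integrator with $\mathcal U=\mathcal B_U$, Theorem 1 holds for every $\ell$. An ellipsoidal tube then obeys the same lower bound along each of its axes.

## IV. A Matching Feedback Controller

In Sections IV-A and IV-B, the pair $(\alpha,\beta)$ is normalized. Section IV-C removes the normalization.

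### A. The Braking Set

**Definition 2.** The *braking set* is the closed convex set

$$\mathcal K=\big\{(p,v,w)\in\mathbb R^{2d+1}:\ \ell\cdot(p+tv)+ws(t)\le r_0+t^2/2\ \text{ for all }t\ge0,\ |\ell|=1\big\}.$$

A pair $(t,\ell)$ is *active* at a point of $\mathcal K$ if its constraint holds there with equality.

The coordinate $w$ measures how large a fluctuation the state $(p,v)$ could absorb by braking against one known threat $(t,\ell)$. The constraints with $t=1$ give $w\le1$ on $\mathcal K$, and $(0,0,1)\in\mathcal K$ by (3).

Fix $(p,v,w)\in\mathcal K$ with $w>0$, and put $h(t)=r_0+t^2/2-ws(t)$. Then $|p+tv|\le h(t)$ for all $t\ge0$. No pair with $t=0$ is active: if $|p|=r_0$, the bound $s(t)\ge\alpha\sqrt t$ would violate this inequality for small $t$. Every active pair therefore has $t>0$ and satisfies

$$p+tv=h(t)\ell,\qquad\ell\cdot v=h'(t)=t-ws'(t).\tag{5}$$

The first identity is the equality case of Cauchy–Schwarz. The second is stationarity in $t$.

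Several pairs can be active at once, and each calls for full braking in its own direction. The next lemma limits this conflict. For active pairs $(t_i,\ell_i)$, write

$$s_i=s(t_i),\qquad s_i'=s'(t_i),\qquad q_{ij}=\alpha^2+\beta^2t_it_j,$$

so that $q_{ii}=2s_is_i'$.

**Lemma 2 (Two active threats).** If $w>0$, any two active pairs satisfy, with $c=\ell_1\cdot\ell_2$,

$$(1-c)(t_1s_2+t_2s_1)\le w\,(s_1's_2+s_2's_1-c\,q_{12}).\tag{6}$$

*Proof.* Suppose first that $t_1=t_2$. If $c=1$, both sides vanish. Otherwise (5) forces $h(t_1)=0$. As $h\ge0$, we get $h'(t_1)=0$, that is, $t_1=ws_1'$. Then (6) is an equality.

Now let $\Delta=t_2-t_1>0$, and define

$$S=t_1+t_2,\qquad\bar s=\frac{s_2-s_1}{\Delta}>0,\qquad J(c)=s_1'+s_2'-(1+c)\bar s.$$

By (5), $\Delta v=h(t_2)\ell_2-h(t_1)\ell_1$. Taking the inner product with $\ell_1+\ell_2$ gives

$$\Delta\big(h'(t_1)+h'(t_2)\big)=(1+c)\big(h(t_2)-h(t_1)\big),$$

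which rearranges to

$$(1-c)S/2=wJ(c).\tag{7}$$

Since $2(t_1s_2+t_2s_1)=S(s_1+s_2)-\Delta^2\bar s$, the left side of (6) equals

$$wJ(c)\big(s_1+s_2-\Delta^2\bar s/S\big).$$

Direct computation gives $s_1s_1'+s_2s_2'=q_{12}+\beta^2\Delta^2/2$ and $(s_1+s_2)\bar s=q_{12}+\beta^2\Delta^2/3$. Hence, identically in $c$,

$$(s_1+s_2)J(c)=s_1's_2+s_2's_1-c\,q_{12}+\beta^2\Delta^2(1-2c)/6.\tag{8}$$

Thus (6) is equivalent to

$$D(c):=\bar sJ(c)-\beta^2S(1-2c)/6\ge0.$$

If $c\ge1/2$, this holds because $J(c)\ge0$ by (7). For $c<1/2$, it suffices to check the affine function $D$ at $1/2$ and at $-1$.

At $1/2$, identity (8) and the AM–GM and Cauchy–Schwarz inequalities give

$$(s_1+s_2)J(\tfrac12)\ge\sqrt{q_{11}q_{22}}-q_{12}/2>0.$$

At $-1$, the identity $\beta^2S\Delta/2=s_2s_2'-s_1s_1'$ gives

$$\Delta D(-1)=s_1's_2-s_2's_1,$$

which is nonnegative by part 2 of Lemma 1. ∎

The pairwise inequality controls any number of active threats.

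**Proposition 1.** Let $(\xi_p,\xi_v,1)$ be an outward normal to $\mathcal K$ at $(p,v,w)$, where $w>0$. Then

$$\xi_p\cdot v+\frac w2\big(\alpha^2|\xi_p|^2+\beta^2|\xi_v|^2\big)\le|\xi_v|.\tag{9}$$

*Proof.* Since $s(t)=o(t^2)$, all constraints with large $t$ are slack near the given point. So $\mathcal K$ is locally defined by a compact, continuously indexed family of affine inequalities, all strict at the origin. For such a family, every outward normal is a finite nonnegative combination of active gradients; this is the Karush–Kuhn–Tucker theorem for semi-infinite programs [16]. Thus

$$(\xi_p,\xi_v,1)=\sum_i\mu_i(\ell_i,\ t_i\ell_i,\ s_i),\qquad\mu_i\ge0.$$

Since $\sum_i\mu_is_i=1$, the vector $\bar\ell=\sum_i\mu_is_i\ell_i$ has norm at most one. Let $c_{ij}=\ell_i\cdot\ell_j$. Using (5),

$$\xi_p\cdot v=\sum_{i,j}\mu_i\mu_j(t_i-ws_i')s_j,\qquad\xi_v\cdot\bar\ell=\sum_{i,j}\mu_i\mu_jt_is_jc_{ij}.$$

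Also $\alpha^2|\xi_p|^2+\beta^2|\xi_v|^2=\sum_{i,j}\mu_i\mu_jq_{ij}c_{ij}$. After symmetrizing, the left side of (9) minus $\xi_v\cdot\bar\ell$ equals

$$\frac12\sum_{i,j}\mu_i\mu_j\Big[(1-c_{ij})(t_is_j+t_js_i)-w(s_i's_j+s_j's_i-c_{ij}q_{ij})\Big].$$

Every bracket is nonpositive by Lemma 2, and $\xi_v\cdot\bar\ell\le|\xi_v|$. ∎

### B. Smoothing and Feedback Design

Inequality (9) omits the Itô term generated by the curvature and corners of $\mathcal K$. We smooth the set and pay for this term with a small amount of extra input. Fix $\zeta\ge2$ and set

$$m=8\log_2\zeta,\qquad\epsilon=\frac{5\sqrt{d+m}}{\zeta},\qquad\lambda=1+6\epsilon.\tag{10}$$

Then $m\ge8$ and $m2^{-m}\le\zeta^{-3}/4$. Let

$$\|\eta\|_M^2=\eta^{\mathsf T}M\eta=|\eta_p|^2+|\eta_p+\eta_v|^2,\qquad\Psi(\eta)=(\|\eta\|_M/\epsilon)^m.$$

**Definition 3.** The *smoothed margin* and the *braking feedback* are

$$Z(x)=\max_{(y,w)\in\mathcal K}\{w-\Psi(x-y)\},\qquad k(x)=\mathrm{sat}_\lambda\big(\lambda^22^m\nabla_vZ(x)\big).$$

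The maximum is attained because $w\le1$ and $\Psi$ is coercive. The function $Z$ is concave, and $1-\Psi(x)\le Z(x)\le1=Z(0)$.

Let $(y,w)$ be a maximizer at $x$, and put $\eta=x-y$. The $C^2$ function $w-\Psi(\cdot-y)$ touches $Z$ from below at $x$. Moreover $\Psi(\eta)\le\Psi(x)$, so $\eta$ is locally bounded. Hence $Z$ is locally semiconvex as well as concave, and so has a locally Lipschitz gradient. The touching also gives

$$\xi:=-\nabla Z(x)=\nabla\Psi(\eta),\qquad0\preceq-\nabla^2Z(x)\preceq\nabla^2\Psi(\eta)\ \text{ for a.e. }x.\tag{11}$$

In particular, $k$ is locally Lipschitz and $k(0)=0$. By optimality, $(\xi,1)$ is an outward normal to $\mathcal K$ at $(y,w)$.

Let $\Omega=\{Z>0\}$. For $x\in\Omega$ we have $0<Z(x)\le w\le1$ and $\|\eta\|_M<\epsilon$. The constraints with $t=0$ and $t=1$ give $|y_p|\le r_0\le3/2$ and $|y_p+y_v|\le2$. Using $r_0\ge1/6$, we obtain

$$|x_p|\le r_0+\epsilon\le\lambda r_0,\qquad\|x\|_M\le\tfrac52+\epsilon\qquad(x\in\Omega).\tag{12}$$

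**Lemma 3.** The function $F=Q(\zeta Z)$ is convex on $\Omega$. Almost everywhere on $\Omega$,

$$\mathcal LF:=\nabla F\cdot(x_v,k(x))+\frac1{2\zeta^2}\mathrm{tr}(\Gamma\nabla^2F)\le\frac1{16}e^{-\zeta^2/2}.$$

*Proof.* Convexity holds because $Z$ is concave and $Q$ is convex and decreasing on $[0,\infty)$. By (11), $\mathcal LF\le\zeta\phi(\zeta Z)B$, where

$$B=\Big(\xi_p\cdot y_v+\frac Z2\xi^{\mathsf T}\Gamma\xi\Big)+\xi_p\cdot\eta_v+\xi_v\cdot k+\frac{\mathrm{tr}(\Gamma\nabla^2\Psi(\eta))}{2\zeta^2}.$$

Put $\theta=\|\eta\|_M/\epsilon<1$ and $\kappa=m\theta^{m-2}/\epsilon^2$. Then $\xi=\kappa M\eta$, that is, $\xi_p=\kappa(2\eta_p+\eta_v)$ and $\xi_v=\kappa(\eta_p+\eta_v)$. We bound the four terms of $B$ in order.

- The first term is at most $|\xi_v|$, by Proposition 1 and $Z\le w$.
- The second equals $\kappa(2|\eta_p+\eta_v|^2-\|\eta\|_M^2)$, which is at most $2\epsilon|\xi_v|-m\theta^m$.
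- The third equals $-|\xi_v|\min\{\lambda,\lambda^22^m|\xi_v|\}$, which is at most $-\lambda|\xi_v|+2^{-m}/4$.
- The fourth vanishes if $\eta=0$. Otherwise $\nabla^2\Psi=\kappa\big(M+(m-2)M\eta\eta^{\mathsf T}M/\|\eta\|_M^2\big)$. By (3), $\mathrm{tr}(\Gamma M)=d(2\alpha^2+\beta^2)\le8d$ and $\eta^{\mathsf T}M\Gamma M\eta\le8\|\eta\|_M^2$. So this term is at most $4\kappa(d+m)/\zeta^2=\frac4{25}m\theta^{m-2}$.

Since $\lambda\ge1+2\epsilon$, these bounds add up to

$$B\le2^{-m}/4+m\theta^{m-2}\big(\tfrac4{25}-\theta^2\big).$$

If $\theta\ge1/2$, then $B\le2^{-m}(\frac14-\frac9{25}m)<0$.

If $\theta<1/2$, then $B\le m2^{-m}\le\zeta^{-3}/4$. In this case $Z(x)$ is close to one. Indeed, concavity, (12) and $\epsilon\ge5/\zeta$ give

$$1-Z(x)\le\xi\cdot x\le m\theta^{m-1}\|x\|_M/\epsilon\le2m2^{-m}(1+\zeta/2)\le\zeta^{-2}/2.$$

Hence $\phi(\zeta Z)\le\sqrt e\,\phi(\zeta)\le e^{-\zeta^2/2}$, and $\mathcal LF\le e^{-\zeta^2/2}/(4\zeta^2)$. The claim follows from $\zeta\ge2$. ∎

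### C. Bound on the Probabilistic Reachable Tube

**Theorem 2 (Upper bound).** Suppose that Assumptions 1 and 2 hold. Let $\zeta\ge2$ and

$$z=\zeta+30\sqrt{d+8\log_2\zeta}.$$

There is a static, locally Lipschitz feedback $a_t=K(e_t)$, with $|K|\le U$ and $K(0)=0$, such that for every $T>0$,

$$\mathbb P\Big(\sup_{t\le T}|p_t|>\rho(z)\Big)\le\max\Big\{1,\frac T{\tau(z)}\Big\}e^{-\zeta^2/2}.$$

*Proof.* By (10), $z=\lambda\zeta$. Let $\tau=\tau(z)$. Measure time in units of $\tau$ and length in units of $U\tau^2/\lambda$. By (4), the available acceleration becomes $\lambda$, the radius $\rho(z)$ becomes $\lambda r_0$, and the noise covariance is at most

$$\zeta^{-2}\mathrm{diag}(\hat\alpha^2I_d,\hat\beta^2I_d).$$

The horizon becomes $\hat T=T/\tau$.

Apply the feedback $k$ built from the normalized pair $(\hat\alpha,\hat\beta)$. Assumption 2 realizes it with inputs in $\mathcal U$. The error equation has locally Lipschitz coefficients of linear growth, so it has a unique strong solution. By (12), it suffices to bound the probability of leaving $\Omega$.

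Fix $\gamma\in(0,1)$. Let $\vartheta$ be the exit time from $\{Z>\gamma\}$, whose closure is a compact subset of $\Omega$. Let $F_j$ be mollifications of $F$ at scales tending to zero. The second-order coefficients of $\mathcal L$ are constant, and the drift and $\nabla F$ are continuous. Lemma 3 therefore gives, for large $j$ and uniformly on this compact set,

$$\nabla^2F_j\succeq0,\qquad\mathcal LF_j\le e^{-\zeta^2/2}/16+o(1).$$

By the first inequality, the true generator applied to $F_j$ is at most $\mathcal LF_j$. Applying Itô's formula and letting $j\to\infty$ gives

$$Q(\zeta\gamma)\,\mathbb P(\vartheta\le\hat T)\le\mathbb E\,F(e_{\hat T\wedge\vartheta})\le Q(\zeta)+\hat Te^{-\zeta^2/2}/16.$$

Let $\gamma\downarrow0$ and use $2Q(\zeta)\le2\phi(\zeta)/\zeta\le\frac12e^{-\zeta^2/2}$. The probability of leaving $\Omega$ by time $\hat T$ is then at most $(\frac12+\frac{\hat T}8)e^{-\zeta^2/2}$, which implies the claim. ∎

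**Remark 2.** The map $K$ does not depend on the plan, and evaluating it requires one convex program in $2d+1$ variables. For the double integrator, one can fix a reserve $U$ and plan once with inputs in $\mathcal U\ominus\mathcal B_U$. No alternation between planning and controller synthesis, as in [1, Algorithm 1], is then needed.

## V. Optimal Predicate Erosion

Given $T$ and $\delta$, let $\zeta>0$ solve

$$\tau(\zeta)\,e^{\zeta^2/2}=T/\delta.\tag{13}$$

The solution exists and is unique by Lemma 1.

**Theorem 3 (Optimal radius).** Suppose that Assumptions 1–3 hold with the same $U$, and that $\delta\le1/2$, $\zeta\ge3$ and $T\ge\tau(\zeta)$. Then

$$\rho(\zeta-1)\ \le\ r^\star\ \le\ \rho\Big(\zeta+30\sqrt{d+8\log_2\zeta}\Big).\tag{14}$$

In particular, $r^\star/\rho(\zeta)\to1$ as $\zeta^2/d\to\infty$, uniformly in all other parameters. The lower bound needs only Assumption 3, and the upper bound only Assumptions 1 and 2.

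*Proof.* In Theorem 2 we have $\tau(z)\ge\tau(\zeta)$. So the risk there is at most $Te^{-\zeta^2/2}/\tau(\zeta)=\delta$, which proves the upper bound.

For the lower bound, $\lfloor T/\tau(\zeta-1)\rfloor\ge T/(2\tau(\zeta))$, and

$$Q(\zeta-1)\ge\phi(\zeta)\int_0^1e^{\zeta y-y^2/2}\,\mathrm dy\ge\phi(\zeta)\int_0^1e^{5y/2}\,\mathrm dy\ge\tfrac32e^{-\zeta^2/2}.$$

By Theorem 1, every policy stays within $\rho(\zeta-1)$ with probability at most $e^{-3\delta/2}<1-\delta$.

The limit follows from part 3 of Lemma 1. ∎

**Corollary 1 (Two limiting laws).** Suppose that Assumptions 1–3 hold with the same $U$ and with $\alpha=\beta=\sigma$. Fix $d$, $U$ and $\delta\le1/2$. Then

$$r^\star\sim\Big(\frac{3\sigma^4\log^2(1/\sigma)}{8U}\Big)^{1/3}\quad(\sigma\to0,\ T\text{ fixed}),$$

$$r^\star\sim\frac{3\sigma^4\log^2T}{8U^3}\quad(T\to\infty,\ \sigma\text{ fixed}).$$

*Proof.* Solve $zs'(\tau)=U\tau$ in each regime.

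- As $\sigma z\to0$, we get $\tau\sim(\sigma z/2U)^{2/3}$ and $\rho\sim\frac32U\tau^2$.
- As $\sigma z\to\infty$, we get $\tau\sim3(\sigma z/2U)^2$ and $\rho\sim\frac16U\tau^2$.

The left side of (13) is increasing. Evaluating it at $\zeta^2=(\frac43\pm\gamma)\log(1/\sigma)$ for small $\gamma>0$ shows that $\zeta^2\sim\frac43\log(1/\sigma)$ in the first limit. In the same way, $\zeta^2\sim2\log T$ in the second. In both, $\zeta\to\infty$ and $T/\tau(\zeta)\to\infty$, so Theorem 3 applies. ∎

**Corollary 2 (STL erosion with bounded inputs).** Let $\delta\le1/2$, $\zeta\ge3$ and $T\ge\tau(\zeta)$. Denote the lower and upper bounds in (14) by $r_-$ and $r_+$.

1. Suppose that Assumptions 1 and 2 hold, and let $\varphi$ be any formula as in Section II-B. If $\boldsymbol x^*\models\varphi_{r_+}$, the braking feedback achieves $\mathbb P(\boldsymbol X\models\varphi)\ge1-\delta$ with $u_t\in\mathcal U$ at all times.
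2. Suppose that Assumption 3 holds and that the plan is at rest. For $0<r\le r_-$, let $\varphi=\square_{[0,T]}(|P-P_0|\le r)$. Then $\boldsymbol x^*\models\varphi_r$, but no causal policy achieves $\mathbb P(\boldsymbol X\models\varphi)\ge1-\delta$.

*Proof.* Part 1 combines (2) with the risk estimate in the proof of Theorem 3. In part 2, the eroded predicate is $P=P_0$, which the plan satisfies. Satisfying $\varphi$ means staying within $r$ of the plan, and the proof of Theorem 3 shows that this has probability less than $1-\delta$. ∎

**Remark 3.** Theorem 2 of [1] concludes that the tracking policy is feasible for the stochastic planning problem. Its proof establishes the chance constraint but does not address $u_t\in\mathcal U$. For a double integrator at rest, a constant stabilizing gain yields an erosion of $O(\sqrt{\log T})$ from the constant-rate bound of [1]. For large $T$ this is below $r_-$. The eroded problem in part 2 of Corollary 2 is then feasible while the stochastic problem is not, so changing the controller cannot close this gap.

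**Remark 4 (One-sided limits).** An accelerating plan may leave little reserve in one direction and more in the opposite one. Suppose only that $gg^{\mathsf T}=\Gamma$ and that $\ell\cdot a_t\ge-U$ for every input on $[0,\tau(z)]\subseteq[0,T]$. With $N$ as in Theorem 1, $\ell\cdot p_{\tau(z)}\ge N-U\tau(z)^2/2$. So the risk at radius $\rho(z)$ is at least $Q(z)$. Under Assumptions 1 and 2, the limit in Theorem 3 therefore persists when $\log(T/\tau(\zeta))=o(\log(1/\delta))$. This covers the double integrator with any compact convex $\mathcal U$ and a constant nominal input $u^*$ in its interior, with $U=\mathrm{dist}(u^*,\partial\mathcal U)$.

## VI. Comparisons

### A. Linear Time-Varying Feedback

TVLQR and TVCCM both produce a law $u_t=u_t^*+K_te_t$. A natural way to include the input constraint is to count saturation as a failure, as in [6]. The next theorem bounds what this can achieve for any gain and any method of certifying the tube.

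**Theorem 4.** Let $f_t(x,u)=u$, let $g$ be constant, and let Assumption 3 hold. Suppose that $u_t=u_t^*+K_te_t$, with a bounded measurable deterministic gain, satisfies

$$\mathbb P\big(|p_t|\le r\text{ and }u_t\in\mathcal U,\ \forall t\le T\big)\ge1-\delta,\qquad\delta\le\tfrac12.$$

Along any sequence of such problems with $\zeta\to\infty$ and $T/\tau(\zeta)\to\infty$,

$$\liminf\frac r{\rho(\zeta)}\ge\frac{2^{4/3}}{\sqrt3}>1.45.$$

If moreover $\alpha$, $\beta>0$ and $U$ are fixed, the bound improves to $4\sqrt3>6.92$.

*Proof.* Choose units in which $U=\tau(\zeta)=1$. By (4) with $z=\zeta$, the noise intensities are $\hat\alpha/\zeta$ and $\hat\beta/\zeta$, and $\rho(\zeta)=r_0$. Also $T=\delta e^{\zeta^2/2}$. We may assume $r\le11$, since otherwise $r/r_0>7$.

Fix $H\ge2$ and $\gamma\in(0,1)$, and split the horizon into blocks of length $H$. Within a block, let $\tilde p,\tilde v,\tilde u$ be the $\ell$-components of $p,v,u$ minus their conditional means given the start of the block. These are centered Gaussian processes, independent of the past. They solve the noisy scalar double integrator started at zero.

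Suppose that every block contains a time at which $\mathbb E\tilde p_t^2>r^2/(\gamma\zeta)^2$ or $\mathbb E\tilde u_t^2>1/(\gamma\zeta)^2$. As in Theorem 1, the success probability is then at most

$$(1-2Q(\gamma\zeta))^{\lfloor T/H\rfloor}\le\exp\big(-\delta\,Q(\gamma\zeta)e^{\zeta^2/2}/H\big)$$

once $T\ge H$. This is eventually less than $1-\delta$. So eventually some block has neither kind of time, and we label it $[0,H]$.

For $\theta>0$, let $\Pi=\sqrt2\theta\tilde p^2+2\theta^2\tilde p\tilde v+\sqrt2\theta^3\tilde v^2$. Its Itô drift is

$$(\tilde p+\sqrt2\theta\tilde v+\theta^2\tilde u)^2-\tilde p^2-\theta^4\tilde u^2+\sqrt2(\hat\alpha^2\theta+\hat\beta^2\theta^3)/\zeta^2.$$

Expanding $\tilde p_H-\tilde p_{H-1}$ as in Theorem 1 gives $\|\tilde v_{H-1}\|_{L^2}\le(2r+\frac52)/(\gamma\zeta)$. Hence $(\gamma\zeta)^2\,\mathbb E\Pi_{H-1}\le C_\theta$, a constant depending only on $\theta$. Integrating the drift over $[0,H-1]$ yields

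$$r^2+\theta^4\ge\gamma^2\sqrt2(\hat\alpha^2\theta+\hat\beta^2\theta^3)-C_\theta/(H-1).$$

Since $H$ and $\gamma$ are arbitrary,

$$r^2\ge\sqrt2(\hat\alpha^2\theta+\hat\beta^2\theta^3)-\theta^4-o(1).$$

Take $\theta=2^{1/6}$. By (3) and $\theta^3\ge\theta$, we get $r^2\ge2^{5/3}r_0-o(1)\ge2^{8/3}r_0^2/3-o(1)$. This is the first bound.

If $\alpha$, $\beta>0$ and $U$ are fixed, then $\tau(\zeta)\to\infty$ in the original units. Hence $\hat\alpha\to0$, $\hat\beta^2\to4/3$ and $r_0\to1/6$. Taking $\theta=\sqrt2$ gives $r^2\ge4/3-o(1)=48r_0^2-o(1)$. ∎

Theorem 4 does not cover linear feedback that is deliberately driven into saturation.

### B. Third-Order Systems

The attainability of the braking radius is not a general property of integrator chains. Consider the scalar system

$$\mathrm dP_t=V_t\,\mathrm dt+\alpha\,\mathrm dW_t,\qquad\ddot V_t=u_t,\qquad|u_t|\le U.$$

Its braking radius is $\rho_3(z)=\max_{t\ge0}\{z\alpha\sqrt t-Ut^3/6\}$, with maximizer $\tau_3$.

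**Proposition 2.** There is an absolute constant $c_3>1$ such that, for every $z>0$, every initial state and every causal policy,

$$\mathbb P\big(|P_t|\le c_3\rho_3(z),\ \forall t\le4\tau_3\big)\le1-2Q(z).$$

*Proof.* Choose units in which $U=\tau_3=1$. Then $z\alpha=1$ and $\rho_3=5/6$. Let $b=1+\sqrt2$ and $\mu\in(0,1)$.

The variable $P_1-\mu P_{1+b}$ is the sum of a constant, a centered Gaussian with standard deviation at least $(1-\mu)/z$, and a control term. The control term is bounded in absolute value by

$$I(\mu)=\frac12\int_0^{1+b}\big|(1-t)_+^2-\mu(1+b-t)^2\big|\,\mathrm dt=\frac16-\frac{(1+b)^3-2b^3}6\,\mu+o(\mu),$$

where the expansion at $\mu=0$ follows from dominated convergence.

Staying within radius $r$ forces $|P_1-\mu P_{1+b}|\le(1+\mu)r$. As in Theorem 1, this has probability at most $1-2Q(z)$ when

$$r=\frac{1-\mu-I(\mu)}{1+\mu}=\frac56+\frac{4\sqrt2-5}6\,\mu+o(\mu).$$

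Here we used $(1+b)^3-2b^3=6+4\sqrt2$. Since $4\sqrt2>5$, a small fixed $\mu$ gives $r>5/6$. ∎

### C. The Double-Integrator Benchmark

The benchmark in [1] has $d=2$, $\sigma=0.02$, $\mathcal U=[-3,3]^2$, $T=8$ and $\delta=10^{-3}$. With $U=3$, equation (13) gives $\zeta\approx4.84$, $\tau(\zeta)\approx0.064$ and $\rho(\zeta)\approx0.018$. The lower bound in (14) gives $r^\star\ge0.013$ for every plan. This is far below the goal radius $0.45$, so it does not conflict with the reported experiments.

We have not optimized the constant $30$, and the upper bound in (14) is not numerically useful at this value of $\zeta$. Its role is to identify the exact leading term.

## VII. Conclusion

For second-order systems under Assumptions 1–3, and horizons of at least one braking time, the braking radius is the asymptotically exact limit of predicate erosion. No causal controller improves its leading constant, and a static bounded feedback attains it. Compared with a fixed contraction tube, the optimal tube is thinner by an unbounded factor for small noise and, if $\beta>0$, necessarily wider by an unbounded factor for long horizons. Three questions remain open: the second-order term in (14), the sharp constant for asymmetric reserves over long horizons, and the sharp constant for systems of order three or more.
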